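# Asynchronous Stochastic Approximation Without the Boundedness Assumption: Exact Conditions for Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsitsiklis proved that totally asynchronous stochastic approximation converges to the unique fixed point of a monotone, maximum-norm nonexpansive mapping, provided that the iterates are bounded. We determine when this proviso can be deleted in his model, where the noise variance may grow quadratically.

For a maximum-norm nonexpansive mapping with a fixed point, monotone or not, let $N(r)$ be the number of noiseless iterations on boxes needed to halve an error of size $r$. Convergence holds for all admissible stepsizes, delays and noises if and only if $N$ is everywhere finite and $\sum_k 1/N(2^k)=\infty$. We also characterize the nonincreasing stepsize sequences that work for all of Tsitsiklis's mappings. Among the sequences $k^{-a}$, $1/2<a\le1$, they are those with $a>2/3$. If the variance grows at most linearly, his theorem holds without the proviso and with no further condition. The results are applied to Q-learning with randomly perturbed updates.

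## 1 Introduction

The subject of this paper is the iteration

$$x_i:=x_i+\alpha\big(F_i(x)-x_i+w_i\big),$$

where $F$ maps $\mathbb R^n$ into itself, $w_i$ is a zero-mean noise, and $\alpha$ is a stepsize. Tsitsiklis [T] analyzed it in a very permissive model. Components are updated at unrelated rates, on the basis of outdated information, and according to a schedule that may react to the past. The noise variance may grow like the square of the iterates.

For weighted maximum-norm contractions, he proved both boundedness and convergence. For the monotone nonexpansive mappings of undiscounted dynamic programming, he proved convergence *assuming* boundedness [T, Theorem 2]. This assumption concerns the output of the algorithm and cannot be read off its data.

Later work has established boundedness under additional structure.

- Yu and Bertsekas [YB] did so for Q-learning in stochastic shortest path problems, answering the question at the end of [T]. Yu [Y] treated a class of games. These results allow total asynchronism but rely on the particular form of the Q-learning noise. The earlier approach of [ABB] restricts the timing and frequency of the updates.
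- The criterion of Borkar and Meyn [BM], extended to partially asynchronous schedules in [YWS], requires a restoring force proportional to the size of the iterate. So do the results for contractions in [KV].
- Bravo and Cominetti [BC] treat nonexpansive mappings in any norm, possibly with many fixed points, for synchronous iterations. With stepsizes $k^{-a}$, they require $a>2/3$ if the variance is bounded. If it grows quadratically, they require $a>4/5$ and a pathwise bound on the growth of the iterates. See also [CCP] on unbounded variances.

Here we keep the full model of [T] and impose no structure on the noise. The boundedness assumption then cannot simply be dropped, and we give three exact descriptions of when it can.

1. **In terms of the mapping** (Theorem 2). A series test characterizes the nonexpansive mappings for which every admissible process converges to a given fixed point. Monotonicity is not needed, and the test admits sublinear restoring forces.
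2. **In terms of the noise** (Corollary 1). Suppose that the variance is bounded by a multiple of $\varphi(r)$ at distance $r$, where $\varphi$ is nondecreasing and doubling. The assumption is redundant for all the monotone mappings of [T] and all admissible stepsizes exactly when $\int^\infty dr/\varphi(r)=\infty$.
3. **In terms of the stepsizes** (Theorem 3). For quadratic variance and nonincreasing stepsizes $\gamma_k$, it is redundant for all those mappings exactly when
$$\liminf_{R\to\infty}\frac1{\ln R}\sum_k\min\{\gamma_k^{3/2},R\gamma_k^2\}=0.$$

All the positive results come from one estimate for the growth of a box that contains the entire past trajectory. Several ingredients are borrowed. Nested boxes come from [B, BT], and the use of geometrically increasing scales from [T]. Lemma 2 adapts a device of nonlinear Perron–Frobenius theory [GG]. The quadratic potential in Lemma 4 is in the spirit of Kingman's bound for reflected random walks [K]. Forcing divergence by a choice of outdated values goes back to [CM].

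Section 2 sets up the model and states the results, and Section 3 collects three lemmas. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6. Section 7 deals with Q-learning, and Section 8 mentions what remains open.

## 2 Model and Assumptions

Throughout, $\|\cdot\|$ is the maximum norm, $e=(1,\dots,1)$, and inequalities between vectors are componentwise. Weighted maximum norms reduce to this case by scaling the coordinates.

Let $F:\mathbb R^n\to\mathbb R^n$ be measurable. For $t=0,1,\dots$, the algorithm is

$$x_i(t+1)=(1-\alpha_i(t))x_i(t)+\alpha_i(t)\big(F_i(x^i(t))+w_i(t)\big),\tag{1}$$

where

$$x^i(t)=\big(x_1(\tau^i_1(t)),\dots,x_n(\tau^i_n(t))\big),\qquad 0\le\tau^i_j(t)\le t .$$

The stepsizes $\alpha_i(t)$ lie in $[0,1]$. When component $i$ is not updated, we put $\alpha_i(t)=0$ and $\tau^i_j(t)=t$.

We fix a vector $x^*$. In Theorem 1 it is an arbitrary reference point, and elsewhere it is a fixed point of $F$. Let

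$$B(r)=\{x:\|x-x^*\|\le r\},\qquad M(t)=\max\Big\{1,\ \max_{s\le t}\|x(s)-x^*\|\Big\},$$

and $M(\infty)=\lim_t M(t)$. We also fix a nondecreasing function $\varphi:[1,\infty)\to(0,\infty)$ which is *doubling*: for some constant $D$, we have $\varphi(2r)\le D\varphi(r)$ for all $r\ge1$.

**Assumption 1** With probability 1, $\tau^i_j(t)\to\infty$ for all $i,j$.

**Assumption 2** There is a filtration $\{\mathcal F(t)\}$ such that, for all $i,j,t$:

a) $x(0)$ is $\mathcal F(0)$-measurable;

b) $w_i(t)$ is $\mathcal F(t+1)$-measurable;

c) $\alpha_i(t)$ and $\tau^i_j(t)$ are $\mathcal F(t)$-measurable;

d) $E[w_i(t)\mid\mathcal F(t)]=0$;

e) $E[w_i^2(t)\mid\mathcal F(t)]\le A\,\varphi(M(t))$, where $A$ is some constant.

**Assumption 3** There is a constant $C$ such that, with probability 1, $\sum_t\alpha_i(t)=\infty$ and $\sum_t\alpha_i^2(t)\le C$ for every $i$.

For $\varphi(r)=r^2$, these are equivalent to Assumptions 1–3 of [T]. We turn to the mapping.

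**Assumption 4** We have $F(x^*)=x^*$ and $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y$.

A *box* is a product of $n$ nonempty compact intervals. For a box $J$ and $L\ge0$, let $J\oplus L$ be the box of points within distance $L$ of $J$. Under Assumption 4, let $H(J)$ be the smallest box containing $F(J)$. Then $H$ preserves inclusion, and

$$H(J\oplus L)\subset H(J)\oplus L.\tag{2}$$

The *halving time* at radius $r>0$ is

$$N(r)=\min\{k\ge1: H^k(B(r))\subset B(r/2)\},$$

with $N(r)=\infty$ if there is no such $k$.

**Assumption 5** Assumption 4 holds, and $N(r)<\infty$ for every $r>0$.

**Assumption 6** Assumption 4 holds, $x\le y$ implies $F(x)\le F(y)$, and $x^*$ is the only fixed point of $F$.

Assumption 6 is equivalent to the hypothesis on $F$ in [T, Theorem 2], and it implies Assumption 5. Indeed, $H^k(B(r))$ is then the box with corners $F^k(x^*\pm re)$. These corners move monotonically toward $x^*$, and their limits are fixed points, hence equal to $x^*$. In this case, $N(r)$ is just the number of iterations of $F$ needed to bring $B(r)$ into $B(r/2)$.

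Our boundedness theorem does not require nonexpansiveness. We say that $F$ has *margin $h>0$ at radius $r$* if there is a box $J$, with $x^*\in J\subset B(r)$, such that

$$x\in J\oplus L\ \Longrightarrow\ \{F(x)\}\oplus h\subset J\oplus L,\qquad\forall L\ge0.\tag{3}$$

This forces $h\le r$. A margin at one radius is also a margin at every larger radius.

**Theorem 1** *Let Assumptions 2 and 3 hold. Suppose that, for all sufficiently large integers $k$, $F$ has margin $h_k$ at radius $2^k$, and that*
$$\sum_k\frac{2^kh_k}{\varphi(2^k)}=\infty.$$
*Then $\sup_t\|x(t)\|<\infty$ with probability 1.*

If $\|F(x)\|\le\beta\|x\|+c$ with $\beta<1$, we can take $x^*=0$, $J=B(2^k)$ and $h_k=(1-\beta)2^k-c$. Thus Theorem 1 contains [T, Theorem 1], and extends it to $\varphi(r)=r^2(1+\ln r)$.

**Theorem 2** *Let Assumption 4 hold. The following are equivalent.*

*a) Every process (1) satisfying Assumptions 1, 2 and 3 converges to $x^*$ with probability 1.*

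*b) $N(r)<\infty$ for every $r>0$, and*
$$\sum_{k=0}^\infty\frac{4^k}{N(2^k)\,\varphi(2^k)}=\infty.\tag{4}$$

*If (b) fails, some process satisfying Assumptions 1–3 has no limit, with probability at least $1/2$. If only (4) fails, some such process is unbounded, with probability at least $1/2$.*

In the model of [T], condition (4) reads $\sum_k1/N(2^k)=\infty$. For example, let $n=1$, $\theta>0$, and

$$F(x)=x-\int_0^x\big(\ln(3+|s|)\big)^{-\theta}ds .$$

Then $N(2^k)$ is of order $k^\theta$, so convergence is guaranteed exactly when $\theta\le1$. Since $F(x)/x\to1$, neither [T, Theorem 1] nor the criterion of [BM] applies for any $\theta>0$.

**Corollary 1** *If $\int_1^\infty dr/\varphi(r)=\infty$, then Assumptions 1, 2, 3 and 5 imply that $x(t)\to x^*$ with probability 1. If the integral is finite, there is an example satisfying Assumptions 1, 2, 3 and 6 in which $\|x(t)\|\to\infty$ on every sample path. The example has $n=2$, synchronous updates, deterministic stepsizes and no delays.*

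For the last result, let $1\ge\gamma_0\ge\gamma_1\ge\cdots>0$ be deterministic, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. We say that the stepsizes are *dominated by $\gamma$* if, for each $i$, the successive nonzero values of $\alpha_i(t)$ are at most $\gamma_0,\gamma_1,\dots$, respectively. This covers indexing $\gamma$ by the time $t$, as well as by the number of earlier updates of the component. Consider the condition

$$\liminf_{R\to\infty}\frac{\Gamma(R)}{\ln R}=0,\qquad\text{where}\quad\Gamma(R)=\sum_{k=0}^\infty\min\{\gamma_k^{3/2},R\gamma_k^2\}.\tag{5}$$

**Theorem 3** *Let $\varphi(r)=r^2$.*

*a) Let Assumptions 1, 2, 3 and 5 hold. If the stepsizes are dominated by a sequence $\gamma$ satisfying (5), then $x(t)\to x^*$ with probability 1.*

*b) If (5) fails, there is a process with $n=1$, $F(x)=(x-1)^+$ and $\alpha(t)=\gamma_t$ that satisfies Assumptions 1, 2, 3 and 6 and is unbounded with probability at least $1/2$.*

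*c) If $\gamma_k=(k+1)^{-a}$ with $1/2<a\le2/3$, there is an example with these stepsizes that has all the properties of the one in Corollary 1.*

Splitting the sum at $k=R^3$ shows that (5) holds if $\gamma_k=o(k^{-2/3})$, even when $\sum_k\gamma_k^{3/2}=\infty$. It fails if $\liminf_k k^{2/3}\gamma_k>0$.

## 3 Preliminaries

In Sections 3–6, we translate the coordinates so that $x^*=0$. The first lemma is [T, Lemma 1].

**Lemma 1** *Let $\alpha(t)\in[0,1]$ be $\mathcal F(t)$-measurable and let $w(t)$ be $\mathcal F(t+1)$-measurable, with $E[w(t)\mid\mathcal F(t)]=0$. Suppose that, with probability 1, $\sum_t\alpha(t)=\infty$, $\sum_t\alpha^2(t)\le C$ for a constant $C$, and $\sup_tE[w^2(t)\mid\mathcal F(t)]<\infty$. If $W(t+1)=(1-\alpha(t))W(t)+\alpha(t)w(t)$, then $W(t)\to0$ with probability 1.*

**Lemma 2** *Let Assumption 4 hold and let $N(r)<\infty$. Then $F$ has margin $r/(2N(r))$ at radius $r$.*

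**Proof:** Put $N=N(r)$, $h=r/(2N)$, $J_k=H^k(B(r))$, and

$$J=\bigcap_{k=0}^{N-1}(J_k\oplus kh).$$

This is a box, and $0\in J\subset B(r)$. By (2),

$$H(J)\oplus h\subset J_{k+1}\oplus(k+1)h,\qquad 0\le k<N.$$

For $k=N-1$, the right-hand side lies in $B(r/2)\oplus(r/2)=J_0$. Hence $H(J)\oplus h\subset J$. Another application of (2) gives $H(J\oplus L)\oplus h\subset J\oplus L$, which implies (3). **q.e.d.**

The next lemma is the argument of [T, Theorem 2], expressed in terms of boxes.

**Lemma 3** *Let Assumptions 1, 2, 3 and 5 hold. If $M(\infty)<\infty$ with probability 1, then $x(t)\to0$ with probability 1.*

**Proof:** Let $W_i(0)=0$ and $W_i(t+1)=(1-\alpha_i(t))W_i(t)+\alpha_i(t)w_i(t)$. By Lemma 1, $W_i(t)\to0$. On a given sample path, define

$$J=\prod_i\Big[\liminf_t x_i(t),\ \limsup_t x_i(t)\Big].$$

Fix $\epsilon>0$. For large $t$, Assumption 1 gives $x^i(t)\in J\oplus\epsilon$, and so $F(x^i(t))\in H(J)\oplus\epsilon$.

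The sequence $x_i-W_i$ satisfies the recursion (1) with the same values $F_i(x^i(t))$ and without noise. Since $\sum_t\alpha_i(t)=\infty$, its limit points lie in the $i$th side of $H(J)\oplus\epsilon$. It follows that $J\subset H(J)$.

Let $r=\max_{x\in J}\|x\|$. If $r>0$, then $J\subset H^{N(r)}(B(r))\subset B(r/2)$, which is impossible. **q.e.d.**

## 4 Proof of Theorem 1

Suppose that $F$ has margin $h$ at a radius $R\ge1$, with box $J=\prod_i[y_i,z_i]$. Write $\xi_i(t)=F_i(x^i(t))+w_i(t)$. By (3), whenever $L\ge0$ and $x^i(t)\in J\oplus L$, we have

$$\xi_i(t)-z_i\le L-h+w_i^+(t),\qquad y_i-\xi_i(t)\le L-h+w_i^-(t),\tag{6}$$

where $w_i^+=w_i$ and $w_i^-=-w_i$. Here the superscripts label the two sides of the box. Positive parts will always be written with parentheses.

In this section we use only (6) and the fact that $w^\pm$ satisfy parts (b), (d) and (e) of Assumption 2. A different choice of $w^\pm$ will be made in Section 7. Let

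$$p(R)=\Pr\big(M(0)\le R,\ M(\infty)>5R\big).$$

**Lemma 4** *For each $i$, let $b_i(t)\in[h,R]$ be $\mathcal F(t)$-measurable and nonincreasing in $t$. Then*

$$R\,p(R)\le E\sum_t\sum_i\big(U_i(t)+U_i'(t)\big),$$

*where*

$$U_i(t)=\mathbf 1\{R<M(t)\le5R\}\,\frac{\alpha_i(t)(b_i(t)-h)^2+A\,\alpha_i^2(t)\,\varphi(M(t))}{b_i(t)},$$

$$U_i'(t)=\mathbf 1\{M(t)\le R\}\sum_\pm\big(\alpha_i(t)w_i^\pm(t)-R\big)^+.$$

**Proof:** For $b>0$, define

$$\psi_b(d)=\begin{cases}0,&d\le-b,\\ (d+b)^2/(2b),&-b\le d\le0,\\ d+b/2,&d\ge0.\end{cases}$$

This function is convex in $d$ and nondecreasing in both $d$ and $b$. Its derivative in $d$ is Lipschitz with constant $1/b$. Moreover,

$$\psi_b(d)=\psi_b(\min\{d,0\})+(d)^+,\qquad\psi_b(d)\le(d+b)^+.\tag{7}$$

Let $L(t)$ be the smallest $L\ge3R$ such that $x(s)\in J\oplus L$ for all $s\le t$. Since $J\oplus L(t)$ is a box, it contains every $x^i(t)$, whatever the delays. Define the nonpositive quantities

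$$d_i^+(t)=x_i(t)-z_i-L(t),\qquad d_i^-(t)=y_i-x_i(t)-L(t),$$

and the nonnegative potential

$$V(t)=L(t)-3R+\sum_{i,\pm}\psi_{b_i(t)}\big(d_i^\pm(t)\big).$$

Fix $t$, and abbreviate $\alpha=\alpha_i(t)$ and $b=b_i(t)$. Let $\hat d_i^\pm$ be defined like $d_i^\pm(t)$, with $x_i(t+1)$ in place of $x_i(t)$ but with the same $L(t)$. Then

$$L(t+1)-L(t)\le\sum_{i,\pm}(\hat d_i^\pm)^+,\qquad d_i^\pm(t+1)\le\min\{\hat d_i^\pm,0\}.$$

By (7) and the monotonicity of $\psi$,

$$V(t+1)\le L(t)-3R+\sum_{i,\pm}\psi_{b_i(t)}(\hat d_i^\pm).\tag{8}$$

Suppose first that $R<M(t)\le5R$. Equation (6), with $L=L(t)$, gives

$$\hat d_i^\pm\le(1-\alpha)d_i^\pm(t)-\alpha h+\alpha w_i^\pm(t).$$

We use the Lipschitz property of $\psi_b'$, the zero mean of the noise, and then convexity, to obtain

$$E\big[\psi_b(\hat d_i^\pm)\mid\mathcal F(t)\big]\le(1-\alpha)\psi_b(d_i^\pm(t))+\alpha\psi_b(-h)+\frac{A\alpha^2\varphi(M(t))}{2b}.$$

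Since $\psi_b(-h)=(b-h)^2/(2b)$, Eq. (8) yields $E[V(t+1)\mid\mathcal F(t)]\le V(t)+\sum_iU_i(t)$.

Suppose next that $M(t)\le R$. Then $x(t)$ and $x^i(t)$ lie in $J\oplus R$, we have $L(t)=3R$, and $V(t)=0$. Equation (6), with $L=R$, gives $\hat d_i^\pm\le-2R+\alpha w_i^\pm(t)$. By (7), (8) and $b\le R$, we get $V(t+1)\le\sum_iU_i'(t)$.

Let $T$ be the first time at which $M(t)>5R$. On the event $\{M(0)\le R\}$ we have $V(0)=0$. The two estimates therefore give

$$E\big[V(\min\{t,T\})\,\mathbf 1\{M(0)\le R\}\big]\le E\sum_{s<t}\sum_i\big(U_i(s)+U_i'(s)\big).$$

If $T<\infty$, then $L(T)>4R$, because $J\oplus4R\subset B(5R)$. Hence $V(T)>R$, and the lemma follows by letting $t\to\infty$. **q.e.d.**

We now apply Lemma 4 for each large $k$, with $R=2^k$ and $b_i(t)=h=h_k$. We multiply the resulting inequality by $h_k/\varphi(2^k)$ and sum over $k$.

Fix $i$ and $t$. At most three values of $k$ satisfy $2^k<M(t)\le5\cdot2^k$, and for each of them $\varphi(M(t))\le D^3\varphi(2^k)$. The terms $U_i(t)$ thus contribute at most $3D^3A\alpha_i^2(t)$.

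If $2^k\ge M(t)$, then $h_k/\varphi(2^k)\le2^k/\varphi(M(t))$. Also, $\sum_k2^k(v-2^k)^+\le2v^2$ for every real $v$. The terms $U_i'(t)$ thus contribute at most

$$\frac{2\alpha_i^2(t)}{\varphi(M(t))}\sum_\pm\big(w_i^\pm(t)\big)^2,$$

whose conditional expectation is at most $4A\alpha_i^2(t)$. Summing over $i$ and $t$, we obtain

$$\sum_k\frac{2^kh_k}{\varphi(2^k)}\,p(2^k)\le nAC(3D^3+4).\tag{9}$$

On the other hand,

$$\liminf_{k\to\infty}p(2^k)\ge\Pr(M(\infty)=\infty).\tag{10}$$

Since the coefficients in (9) have an infinite sum, this probability is zero, and Theorem 1 is proved.

## 5 Proof of Theorem 2

Suppose that (b) holds. By Lemma 2, $F$ has margin $2^k/(2N(2^k))$ at radius $2^k$. Theorem 1 and (4) give boundedness, and Lemma 3 gives (a).

Suppose now that (b) fails. For $k\ge0$, we choose radii $r_k$, positive integers $K_k$ and numbers $\sigma_k>0$ as follows.

- *Case 1:* all halving times are finite and (4) fails. Let $r_k=2^k$, $K_k=N(2^k)$ and $\sigma_k^2=\varphi(2^k)$.
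- *Case 2:* $N(r)=\infty$ for some $r$. Let $r_k=r$, $K_k=2^k$ and $\sigma_k^2=\varphi(1)$.

In both cases,

$$H^{K_k-1}(B(r_k))\not\subset B(r_k/2),\qquad c:=\sum_k\frac{r_k^2}{K_k\sigma_k^2}<\infty.\tag{11}$$

Put

$$\delta_k=\frac{r_k}{K_k},\qquad\epsilon_k=\min\{\delta_k,\delta_{k+1}\},\qquad\lambda_k=\frac{\delta_k^2}{c\,\sigma_k^2}.$$

Then $\sum_kK_k\lambda_k=1$, and in particular $\lambda_k\le1$.

We construct a process with $x(0)=0$ that runs through stages $k=0,1,\dots$. Stage $k$ consists of $K_k$ rounds, and its purpose is to leave $B(r_k/2)$. While describing one stage, we omit the index $k$. Define

$$J_0=\{0\},\qquad J_j=H(J_{j-1})\oplus\delta,\quad1\le j\le K.$$

All these boxes contain $0$, and $J_1=B(\delta)$. By (2) and induction,

$$H^{j-1}(B(r))\subset J_j\oplus(r-j\delta),\qquad1\le j\le K.$$

Taking $j=K$ and using (11), we get

$$J_K\not\subset B(r/2).\tag{12}$$

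Say that a set of times *covers a box to within $\epsilon$* if, for every $i$ and every point $v$ in the $i$th side of the box, it contains a time $s$ with $|x_i(s)-v|\le\epsilon$. We will arrange that round $j$ covers $J_j$ to within $\epsilon$.

We may assume inductively that the preceding round covers $J_{j-1}$ to within $\delta$. For the very first round, the single time $0$ serves as the preceding round. For the first round of a later stage, we use the facts that all the boxes contain $0$ and that $\epsilon_{k-1}\le\delta_k$.

In round $j$, the components are treated one after another. Fix $i$, and let $[y,z]$ be the $i$th side of $H(J_{j-1})$. Consider the finitely many vectors $x^i(t)$ that can be formed by choosing all the times $\tau^i_1(t),\dots,\tau^i_n(t)$ in the preceding round. Let $\underline v$ and $\overline v$ be the smallest and largest values of $F_i$ on these vectors. By the covering property and nonexpansiveness,

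$$\underline v\le y+\delta,\qquad\overline v\ge z-\delta.$$

We use two kinds of moves.

*A glide to $v\in\{\underline v,\overline v\}$.* Update $x_i$ without noise and with $F_i(x^i(t))=v$. Use stepsizes $\mu,\mu/2,\mu/3,\dots$. If this is the $\ell$th glide of the whole process, take $\mu=2^{-\ell}\epsilon/(\epsilon+|x_i-v|)$, evaluated at the start of the glide. Stop when $|x_i-v|\le\epsilon$ and the stepsizes used add up to at least 1. A glide takes finitely many steps, and none of them moves $x_i$ by more than $\epsilon$.

*An upward kick,* performed after a glide to $\overline v$. Update $x_i$ with $F_i(x^i(t))=\overline v$, stepsize $\lambda$, and noise

$$w_i(t)=\frac{3\delta}{\lambda}\,\chi(t)-\delta.$$

Here $\chi(t)$ is independent of the past, and equals 1 with probability $\lambda/3$ and 0 otherwise. Stop after the first step with $\chi(t)=1$. During the kick,

$$x_i(t+1)-\overline v=(1-\lambda)(x_i(t)-\overline v)-\lambda\delta+3\delta\chi(t).$$

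The inequality $x_i-\overline v\ge-\delta$ is therefore preserved, and the kick ends with $x_i\ge\overline v+2\delta\ge z+\delta$. A *downward kick* is the mirror image, based on $\underline v$, and ends with $x_i\le\underline v-2\delta\le y-\delta$.

Component $i$ glides to $\overline v$, is kicked up, glides to $\underline v$, is kicked down, and glides to $\overline v$. The second glide passes within $\epsilon$ of every point of $[\underline v,z+\delta]$. The third passes within $\epsilon$ of every point of $[y-\delta,\overline v]$. Since $\underline v\le\overline v$, the round covers $J_j$ to within $\epsilon$, as required. Each component also reaches or passes both endpoints of its side of $J_j$. By (12), the process leaves $B(r_k/2)$ during stage $k$.

It remains to check the assumptions. Let $\mathcal F(t)$ be generated by the variables $\chi(s)$, $s<t$. Every round ends with probability 1 and uses only values from the preceding round, so Assumption 1 holds.

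The noise has zero conditional mean. In stage $k$, its conditional variance is at most $3\delta_k^2/\lambda_k=3c\sigma_k^2$. In Case 1, we have $M(t)\ge2^{k-2}$ throughout stage $k$, so $\sigma_k^2\le D^2\varphi(M(t))$. In Case 2, $\sigma_k^2\le\varphi(M(t))$. Thus Assumption 2 holds.

The glides ensure that $\sum_t\alpha_i(t)=\infty$, and their squared stepsizes add up to less than 1. A kick in stage $k$ lasts $3/\lambda_k$ steps on average. The squared stepsizes of all kicks therefore have expected sum $6n\sum_kK_k\lambda_k=6n$. If this sum ever exceeds $12n$, we abandon the construction and continue synchronously, without noise or delays, with stepsizes $1,1/2,1/3,\dots$. The resulting process satisfies Assumptions 1, 2 and 3.

By Markov's inequality, with probability at least $1/2$ the construction is never abandoned. On that event, the process is unbounded in Case 1. In Case 2, it leaves $B(r/2)$ infinitely often, while $\liminf_t|x_i(t)|=0$ for every $i$ because $\epsilon_k\to0$. Hence it has no limit. This proves Theorem 2.

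**Proof of Corollary 1:** Under Assumption 5, Lemma 2 gives the margin $1/(2N(1))$ at every radius $2^k\ge1$. Divergence of the integral implies $\sum_k2^k/\varphi(2^k)=\infty$. The first statement then follows from Theorem 1 and Lemma 3.

For the second statement, let

$$F_1(x)=F_2(x)=(\max\{x_1,x_2\}-1)^+,$$

which satisfies Assumption 6. Given deterministic stepsizes $\gamma_t\in(0,1]$, let $y(t)=1+\sum_{s<t}\gamma_s$. Let $\zeta(t)\in\{-1,1\}$ be a Markov chain that starts at 1 and changes sign at step $t$ with probability $\gamma_t/2$. Set

$$w_1(t)=-w_2(t)=\frac2{\gamma_t}\big(\zeta(t+1)-(1-\gamma_t)\zeta(t)\big).$$

This noise has zero conditional mean and conditional variance at most $8/\gamma_t$. Direct substitution shows that

$$x(t)=\big(y(t)+2\zeta(t),\ y(t)-2\zeta(t)\big)\tag{13}$$

solves (1), with synchronous updates and no delays. Since $M(t)\ge y(t)$, Assumption 2 holds whenever

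$$\inf_t\gamma_t\,\varphi(y(t))>0.\tag{14}$$

Now define the stepsizes recursively by $\gamma_t=\varphi(1)/\varphi(y(t))$. Then (14) holds. Also $y(t)\to\infty$, since otherwise $\gamma_t$ would be bounded away from zero. Finally, $y(t+1)\le2y(t)$, so

$$\sum_t\gamma_t^2=\varphi(1)\sum_t\frac{y(t+1)-y(t)}{\varphi(y(t))}\le D\varphi(1)\int_1^\infty\frac{dr}{\varphi(r)}<\infty.$$

**q.e.d.**

## 6 Proof of Theorem 3

We write $f_t(R)=\min\{\gamma_t^{3/2},R\gamma_t^2\}$, so that $\Gamma(R)=\sum_tf_t(R)$.

**Part (a).** By Lemma 2, $F$ has margin $h=1/(2N(1))$ at every radius $R\ge1$. Let $g_i(t)=\gamma_j$, where $j$ is the number of times $s<t$ with $\alpha_i(s)>0$. Then $g_i(t)$ is nonincreasing in $t$, and $\alpha_i(t)\le g_i(t)$.

Fix a positive integer $K$. For $R=2^k$, $0\le k\le K$, we apply Lemma 4 with

$$b_i(t)=\max\{h,\ R\sqrt{g_i(t)}\}.$$

We have $(b_i(t)-h)^2\le R^2g_i(t)$. Whenever $U_i(t)\ne0$, it follows that

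$$\frac{U_i(t)}R\le(1+25A)\frac{R\,g_i^2(t)}{b_i(t)}\le\frac{1+25A}{h}\min\big\{g_i(t)^{3/2},\ 2^Kg_i^2(t)\big\}.$$

For given $i$ and $t$, this occurs for at most three values of $k$, and only if $\alpha_i(t)>0$. Along those times, $g_i(t)$ runs through $\gamma_0,\gamma_1,\dots$.

For the terms $U_i'(t)$, we use $(v-R)^+/R\le v^2/(4R^2)$ and

$$\sum_{k:\,2^k\ge M(t)}\frac1{4\cdot4^k}\le\frac1{3M^2(t)}.$$

Their total contribution, after division by $R$, has conditional expectation at most $A\alpha_i^2(t)$. Altogether,

$$\sum_{k=0}^Kp(2^k)\le\frac{3n(1+25A)}h\,\Gamma(2^K)+nAC.$$

Since $\Gamma$ is nondecreasing, (5) implies $\liminf_K\Gamma(2^K)/K=0$. Dividing by $K$ and using (10), we get $\Pr(M(\infty)=\infty)=0$. Lemma 3 completes the proof of (a).

**Part (b).** There is some $c>0$ such that $\Gamma(R)\ge c\ln R$ for all large $R$. Let $\kappa=\max\{4,8/c\}$ and $\rho_t=\sum_{s\ge t}\gamma_s^2$. Take any $t_0$ with $\kappa\gamma_{t_0}^{3/2}\le1$ and any $m\ge1$. Define a deterministic sequence by

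$$m_{t_0}=m,\qquad m_{t+1}=m_t\big(1+\kappa f_t(m_t)\big),\quad t\ge t_0.$$

We first show that this sequence escapes, and then construct a process that keeps up with it.

**Lemma 5** *For each such $t_0$, and for all sufficiently large $m$, we have $m_t\to\infty$.*

**Proof:** Suppose that $m_t$ is bounded. Let $T\ge t_0$ be the first time at which $m_T\rho_T\le1$. Put $R=m_T$ and $\Gamma'=\sum_{s\ge t_0}f_s(R)$. Let $S$ be the set of $s\in[t_0,T)$ for which $m_s^2\gamma_s<1$.

For $s\in S$, we have $f_s(m_s)=m_s\gamma_s^2$, and so

$$\frac1{m_s}-\frac1{m_{s+1}}=\frac{\kappa\gamma_s^2}{1+\kappa f_s(m_s)}\ge2\gamma_s^2.$$

For $t_0\le t<T$, we have $1/m_t<\rho_t$. Summing the last display gives

$$\sum_{s\in S,\ s\ge t}\gamma_s^2\le\frac12\sum_{s\ge t}\gamma_s^2 .$$

This inequality is trivial for $t\ge T$. Now $f_s(R)$ is $\gamma_s^2$ times the nondecreasing weight $\min\{\gamma_s^{-1/2},R\}$. Summation by parts therefore yields $\sum_{s\in S}f_s(R)\le\Gamma'/2$.

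For $s\in[t_0,T)$ outside $S$, we have $f_s(R)\le\gamma_s^{3/2}=f_s(m_s)$. Since $v\le2\ln(1+v)$ on $[0,1]$, these terms add up to at most $(2/\kappa)\ln R\le(c/4)\ln R$. The terms with $s\ge T$ add up to at most $R\rho_T\le1$.

Hence $\Gamma'\le(c/2)\ln R+2$, and $\Gamma(R)\le(c/2)\ln R+2+t_0$. As $R\ge m$, this contradicts the choice of $c$ when $m$ is large. **q.e.d.**

Let $x(0)=m$ and $X(t)=\max_{s\le t}x(s)$. Let $\tau(t)$ be the last time $s\le t$ at which this maximum is attained. The algorithm becomes

$$x(t+1)=(1-\gamma_t)x(t)+\gamma_t(X(t)-1)+\gamma_tw(t).$$

For $t<t_0$, put $w(t)=0$. Then $X(t_0)=m$ and $x(t_0)\ge m-1$. For $t\ge t_0$, define

$$d_t=\max\{1/m_t,\sqrt{\gamma_t}\},\qquad q_t=\frac{\gamma_t^2}{4d_t^2}\le\frac{\gamma_t}4,\qquad\gamma_tw(t)=8\kappa m_td_t(\chi_t-q_t),$$

where the $\chi_t$ are independent Bernoulli variables with means $q_t$. The noise has zero mean and variance at most $16\kappa^2m_t^2$. Since $f_t(m_t)=\gamma_t^2/d_t$, we also have

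$$m_{t+1}-m_t=4\kappa m_td_tq_t.\tag{15}$$

Let $\bar d_{t_0}=d_{t_0}$ and $\bar d_{t+1}=(1-\gamma_t)\bar d_t+\gamma_td_t$. The sequence $d_t$ is nonincreasing, so $\bar d_t\ge\bar d_{t+1}\ge d_t$. We claim that

$$X(t)-x(t)\le4\kappa m_t\bar d_t,\qquad t\ge t_0.$$

This holds at $t_0$, because $m_td_t\ge1$. Suppose that it holds at $t$. Each of $\gamma_t$ and $8\kappa m_td_tq_t$ is at most $2\kappa\gamma_tm_td_t$. Therefore

$$x(t+1)\ge X(t)-4\kappa m_t\bar d_{t+1}+8\kappa m_td_t\chi_t.\tag{16}$$

Since $X(t+1)-x(t+1)=(X(t)-x(t+1))^+$ and $m_t\le m_{t+1}$, the claim follows at $t+1$.

Equation (16) also gives $X(t+1)-X(t)\ge4\kappa m_t(2d_t-\bar d_t)\chi_t$. We subtract (15) and sum, to obtain

$$X(t)-m_t\ge4\kappa\sum_{s=t_0}^{t-1}m_s\big[d_s(\chi_s-q_s)-(\bar d_s-d_s)\chi_s\big]\ge-4\kappa m_tZ,$$

where

$$Z=2\sup_t\Big|\sum_{s=t_0}^td_s(\chi_s-q_s)\Big|+\sum_{s\ge t_0}(\bar d_s-d_s)\chi_s .$$

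The second inequality uses summation by parts and the monotonicity of $m_s$.

We have $\sum_{s\ge t_0}d_s^2q_s=\rho_{t_0}/4$ and $(\bar d_s-d_s)q_s\le(\bar d_s-\bar d_{s+1})/4$. Doob's $L^2$ inequality thus gives

$$E[Z]\le2\sqrt{\rho_{t_0}}+d_{t_0}/4.$$

Choose $t_0$, and then $m$, so large that $E[Z]\le1/(16\kappa)$ and Lemma 5 applies. With probability at least $1/2$, we have $Z\le1/(8\kappa)$. On this event, $X(t)\ge m_t/2$ for all $t\ge t_0$, and the process is unbounded.

Finally, if $X(t)<m_t/2$ at some time $t\ge t_0$, we switch off the noise and the delays from then on. Assumption 2(e) now holds with $A=64\kappa^2$. Assumption 1 also holds: either the delays are switched off, or $X(t)\to\infty$, which forces $\tau(t)\to\infty$. This proves (b).

**Part (c).** We use the process (13). Here $y(t)\ge(t+1)\gamma_t$, so $\gamma_ty^2(t)\ge(t+1)^{2-3a}\ge1$. Thus (14) holds, and the proof of Theorem 3 is complete.

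## 7 The Convergence of Q-Learning

Consider an undiscounted Markov decision problem with finitely many states and actions, and with a cost-free absorbing state. Applying action $u$ at a nonabsorbing state $i$ produces a cost $c_{iu}$, of finite variance, and a successor state $s(i,u)$. A stationary policy is *proper* if it leads to absorption with probability 1 from every state.

**Assumption 7** Some stationary policy is proper, and each improper stationary policy has infinite expected cost from some initial state.

The vector $Q$ is indexed by the nonabsorbing state–action pairs. Define

$$G_{iu}(Q)=c_{iu}+\min_vQ_{s(i,u),v},\qquad F_{iu}(Q)=E[G_{iu}(Q)],$$

where the minimum is read as zero at the absorbing state. Under Assumption 7, the mapping $F$ satisfies Assumption 6, and its fixed point is the vector $Q^*$ of optimal Q-factors; see [BT1] and [T, Section 7].

We study Q-learning with perturbed updates:

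$$Q_{iu}(t+1)=(1-\alpha_{iu}(t))Q_{iu}(t)+\alpha_{iu}(t)\big(G^t_{iu}(Q^{iu}(t))+\eta_{iu}(t)\big).\tag{17}$$

Here $Q^{iu}(t)$ is a possibly outdated vector, as in (1). The mapping $G^t_{iu}$ is an $\mathcal F(t+1)$-measurable copy of $G_{iu}$ that is independent of $\mathcal F(t)$. The perturbation $\eta_{iu}(t)$ may be correlated with it. For instance, unbiased random rounding of the target to a fixed number of significant digits gives a perturbation with $\varphi(r)=r^2$.

**Theorem 4** *Consider (17) under Assumptions 1, 3 and 7. Let Assumption 2 hold with $Q$, $Q^*$ and $\eta$ in place of $x$, $x^*$ and $w$. Then $Q(t)\to Q^*$ with probability 1 under either of the following conditions:*

*a) $\int_1^\infty dr/\varphi(r)=\infty$.*

*b) $\varphi(r)=r^2$, and the stepsizes are dominated by a sequence $\gamma$ satisfying (5).*

*Conversely, convergence can fail for every $\varphi$ with a finite integral. For $\varphi(r)=r^2$, it can fail for every $\gamma$ violating (5). Both failures occur in a deterministic problem with one nonabsorbing state and two actions.*

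For $\eta=0$, part (a) reduces to the theorem of [YB], which we do not claim as new. As in [ABB, YB], the proof uses the nonexpansiveness of each sample mapping.

**Proof:** The total noise in (17) is $G^t_{iu}(Q^{iu}(t))-F_{iu}(Q^{iu}(t))+\eta_{iu}(t)$. It satisfies Assumption 2 with the function $\varphi(r)+r^2$. Part (b) is therefore a case of Theorem 3(a). For part (a), Lemma 3 shows that it suffices to prove boundedness.

By Lemma 2, $F$ has a margin $h>0$ at radius 1. Let $y\le z$ be the corners of the corresponding box $J$, so that $F(z)\le z-he$ and $F(y)\ge y+he$. Each $G^t_{iu}$ is monotone and nonexpansive. For $Q\in J\oplus L$, we thus have

$$G^t_{iu}(y)-L\le G^t_{iu}(Q)\le G^t_{iu}(z)+L.$$

Hence (6) holds with

$$w^+_{iu}(t)=G^t_{iu}(z)-F_{iu}(z)+\eta_{iu}(t),\qquad w^-_{iu}(t)=F_{iu}(y)-G^t_{iu}(y)-\eta_{iu}(t).$$

Since $y$ and $z$ are fixed, these variables have zero conditional mean, and their conditional variances are bounded by a multiple of $\varphi(M(t))$. The same $J$, $h$ and $w^\pm$ serve at every radius $2^k$. The argument of Section 4 gives (9) with $h_k=h$, and boundedness follows.

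For the converse, let action 1 return to the nonabsorbing state at cost 1, and let action 2 lead to absorption at cost 0. Assumption 7 holds, and

$$F(Q)=(1+\min\{Q_1,Q_2\},\ 0),\qquad Q^*=(1,0).$$

There is no sampling noise, so (17) is the general algorithm (1) with $w=\eta$.

For $k\ge1$, the first component of $F^k(Q^*-re)$ is $\min\{k-r,1\}$. Hence $N(r)\ge r/2$. If $\int_1^\infty dr/\varphi(r)<\infty$, then (4) fails and Theorem 2 supplies an unbounded process.

If (5) fails, keep $Q_2$ at zero and put $x=1-Q_1$. The mapping becomes $x\mapsto(x-1)^+$, and Theorem 3(b) applies. **q.e.d.**

The boundedness theorem of [YB] therefore depends on the form of the Q-learning noise, and not only on its mean and variance. Stepsizes dominated by a sequence $\gamma_k=o(k^{-2/3})$ remove this dependence.

## 8 Concluding Remarks

We have identified exactly when the boundedness assumption of [T, Theorem 2] is redundant, in three senses: for a given mapping, for a given doubling growth rate of the noise variance, and, with quadratic variance, for a given nonincreasing stepsize sequence.

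Two questions are left open. First, we have no exact criterion when the mapping and the stepsize sequence are both prescribed. Second, the counterexamples for Theorems 2 and 3(b) choose the outdated information adaptively, as the model permits. The process (13) shows that the integral test of Corollary 1 and the exponent $2/3$ remain sharp without delays. However, an individual mapping, or an irregular stepsize sequence, may behave better when all information is current, and we have not determined the exact conditions in that case.
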